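# Neural Scaling Laws From a Bordered Matrix: A Short Proof at Arbitrary Ridge Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random feature model of Maloney, Roberts and Sully is a standard testing ground for neural scaling laws. Zhang computed its expected test loss at nonzero ridge parameter by resumming planar diagrams. We give a short rigorous proof of this formula that uses no diagrams, no free probability and no limit theorem of random matrix theory. Treating the teacher as one more feature and the test point as one more sample expresses the loss exactly through three Gaussian forms. A probability density in two variables then controls these forms. The proof bounds the relative error at finite size, with an absolute constant, for arbitrary data covariance and ridge parameter. It also reduces the feature-sample duality to transposition.

## I. Introduction

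Large neural networks improve in a regular way as they grow. Their test loss falls as a power of the number of parameters $N$ or of the number of training samples $T$, whichever is the bottleneck [1]. Maloney, Roberts and Sully [2] proposed a linear random feature model with this behavior and solved it in the ridgeless limit. Zhang [3] extended the solution to every ridge parameter $\gamma$ and every data covariance. That calculation sums several nested series of planar diagrams, continues the result away from large $\gamma$, and does not estimate the discarded terms.

Other routes are known. Atanasov, Zavatone-Veth and Pehlevan [4] reach such formulas quickly by taking deterministic equivalents of resolvents and the $S$-transform of free probability as input; see also Bach [5]. The closest rigorous result is that of Defilippis, Loureiro and Misiakiewicz [6], which builds on the dimension-free theory of Refs. [7, 8]. It covers fixed teachers and non-Gaussian features, and holds with high probability under conditions on the spectrum and the ridge. There are also a short cavity derivation for kernel regression [9] and a recent diagrammatic treatment of the ridgeless case [10].

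Our purpose is to prove Zhang's formula from scratch, without a deterministic equivalent for any matrix. The argument has three steps.

1. A $2\times2$ Schur complement expresses the loss exactly through three scalar forms.
2. The quadratic forms that occur have the laws of simple functions of a point in the plane. The density of that point is an explicit log-concave function times a slowly varying factor, so it concentrates. The maximum of the log-concave function is given by Zhang's consistency relation.
3. A finite difference in $\gamma$ gives the variance of the remaining bilinear form.

Several ingredients have a history. The first step is a two-sided version of generalized cross-validation, which Golub, Heath and Wahba [11] introduced as a rotation-invariant form of leave-one-out. The Schur complement formula is standard in work on local laws [12], and so is differentiation in the ridge in work on regression [13]. For a single complex Wishart matrix, the exact law of a resolvent quadratic form was found by Gao, Smith and Clark [14]. In the second step we reorder Gaussian factors as in Ref. [15], and we rotate a vector onto a coordinate axis, leaving an expected determinant, as in Kac–Rice calculations [16]. What we add is the use of the bordered matrix for this loss, and the observation that the expected determinant varies slowly and need not be computed.

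Sec. II defines the model, and Sec. III contains the whole proof. Sec. IV discusses the range of validity and Sec. V the duality. Label noise, which is not part of the main result of Ref. [3], is considered in the Appendix.

## II. Model

The training data $x\in\mathbb R^{M\times T}$ and test data $\hat x\in\mathbb R^{M\times\hat T}$ have independent $\mathcal N(0,\Lambda)$ columns, where $\Lambda\ne0$ is any positive semidefinite matrix. The teacher $w\in\mathbb R^{C\times M}$ and the feature map $u\in\mathbb R^{N\times M}$ have independent centered Gaussian entries with variances $\sigma_w^2/M$ and $\sigma_u^2/M$. These four matrices are independent, and we may take $\Lambda$ diagonal.

The labels are $y=wx$ and $\hat y=w\hat x$. The features are $\varphi=ux$ and $\hat\varphi=u\hat x$. The student minimizes $\|\theta\varphi-y\|^2+\gamma\|\theta\|^2$ with $\gamma>0$, so its prediction and test loss are

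$$
\hat z=y\varphi^\top(\gamma+\varphi\varphi^\top)^{-1}\hat\varphi,\qquad 
\hat{\mathcal L}=\frac{1}{2\hat T}\|\hat z-\hat y\|^2 .
$$

We want the expectation $\langle\hat{\mathcal L}\rangle$. To describe it, put

$$
\kappa=\frac{\sigma_u^2}{M\gamma}\Lambda=\operatorname{diag}(\kappa_I),\qquad 
f(r)=\frac r{1+r},\qquad f_1(r)=rf'(r)=\frac r{(1+r)^2},
$$

and note that

$$
e^{-|\tau|}f_1(r)\le f_1(e^\tau r)\le e^{|\tau|}f_1(r). \tag{1}
$$

Define $\rho,n,t>0$ by the consistency relation

$$
\rho=\sum_I f(nt\kappa_I),\qquad n=N-\rho,\qquad t=T-\rho. \tag{2}
$$

It has exactly one solution, because the sum decreases from a positive value to zero as $\rho$ goes from $0$ to $\min(N,T)$. Finally, set

$$
s=\sum_I f_1(nt\kappa_I),\qquad 
V_*=\Big(\frac1n+\frac1t+\frac1s\Big)^{-1},\qquad 
m=\operatorname{median}(n,t,s). \tag{3}
$$

These quantities correspond to those of Ref. [3] as follows.

| Here | Ref. [3] | Role in the diagrams |
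|---|---|---|
| $n$ | $\gamma N\langle q\rangle$ | feature loop |
| $t$ | $\gamma T\langle Q\rangle$ | training sample loop |
| $s$ | $\gamma\xi\, r_d'$ | latent space trace |
| $nt$ | $\gamma^2\xi$ | product of the first two loops |

The planar approximation treats all three kinds of loops as large. We need only two of them to be large, that is, $m\gg1$.

## III. Solution

We write $\|Y\|_p=\langle|Y|^p\rangle^{1/p}$. All constants implied by $O(\cdot)$ are absolute, and $m$ is assumed to exceed a sufficiently large absolute constant. Since $s\le\rho$, we have $N\ge n+s\ge m$, and likewise $T\ge m$.

### A. Bordered matrix

The expected loss is proportional to $C\sigma_w^2$ and independent of $\hat T$. We therefore set $C=\hat T=1$ and $\sigma_w=\sigma_u$, and restore the prefactor in Eq. (5). Now $w$ is distributed as a row of $u$, and $\hat x$ as a column of $x$. Adjoin them as row $0$ and column $0$:

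$$
\Phi=\frac1{\sqrt\gamma}\begin{pmatrix}w\\u\end{pmatrix}\begin{pmatrix}\hat x&x\end{pmatrix}
=\frac1{\sqrt\gamma}\begin{pmatrix}\hat y&y\\ \hat\varphi&\varphi\end{pmatrix}.
$$

Thus $\Phi=Z_1^\top\kappa^{1/2}Z_2$, with independent standard Gaussian matrices of sizes $M\times(N+1)$ and $M\times(T+1)$. Its law is invariant under rotations on either side, and transposing it exchanges $N$ and $T$.

Let $R=(1+\Phi\Phi^\top)^{-1}$, $S=(1+\Phi^\top\Phi)^{-1}$ and $G=R\Phi=\Phi S$. Then

$$
H=\begin{pmatrix}1&\Phi\\-\Phi^\top&1\end{pmatrix}
\quad\text{has inverse}\quad
\begin{pmatrix}R&-G\\G^\top&S\end{pmatrix}.
$$

Deleting the teacher and test indices from $H$ leaves a matrix of the same form, built from $\varphi/\sqrt\gamma$. The Schur complement of that block is a $2\times2$ matrix, and by the formula for the inverse its upper right entry is $(\hat y-\hat z)/\sqrt\gamma$. The Schur complement is also the inverse of the corresponding $2\times2$ block of $H^{-1}$. Hence

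$$
\frac{\hat y-\hat z}{\sqrt\gamma}=\frac{G_{00}}{R_{00}S_{00}+G_{00}^2}. \tag{4}
$$

Take independent standard Gaussian vectors $\eta\in\mathbb R^{N+1}$ and $\zeta\in\mathbb R^{T+1}$, and define

$$
a=\eta^\top R\eta,\qquad b=\zeta^\top S\zeta,\qquad g=\eta^\top G\zeta .
$$

By rotation invariance, $(a,b,g)$ has the law of $(|\eta|^2R_{00},\,|\zeta|^2S_{00},\,|\eta||\zeta|G_{00})$. So $g/(ab+g^2)$ has the law of Eq. (4) divided by the independent factor $|\eta||\zeta|$. Using $\langle|\eta|^{-2}\rangle=1/(N-1)$ and $\langle|\zeta|^{-2}\rangle=1/(T-1)$, we obtain the exact identity

$$
\langle\hat{\mathcal L}\rangle=\frac{C\sigma_w^2\gamma}{2\sigma_u^2}\,(N-1)(T-1)\,
\Big\langle\frac{g^2}{(ab+g^2)^2}\Big\rangle. \tag{5}
$$

It remains to show that $a\approx n$, $b\approx t$ and $\langle g^2\rangle\approx V_*$.

### B. A density in two variables

Let $A=\kappa^{1/2}Z_1$, let $B$ be an independent $(N+1)\times(T+1)$ standard Gaussian matrix, and put $\Psi=AB$. Given $A$, the matrix $\Phi=A^\top Z_2$ has the law of $(A^\top A)^{1/2}B$. Therefore $\Phi^\top\Phi$ has the law of $\Psi^\top\Psi$.

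Given $A$ and $B$, draw $\psi\sim\mathcal N\big(0,(1+\Psi^\top\Psi)^{-1}\big)$. Then $|\psi|^2$ has the law of $b$, and we use the same letter for it. Put

$$
c=|B\psi|^2,\qquad \tilde a=c/b .
$$

We now compute the joint density of $\tilde a$ and $b$.

Start from the reference law in which $\psi$ is a standard Gaussian vector independent of $A$ and $B$. Under it, $\tilde a$ and $b$ are independent $\chi^2_{N+1}$ and $\chi^2_{T+1}$ variables. The true law is the reference law multiplied by the weight

$$
\det(1+\Psi^\top\Psi)^{1/2}\,e^{-|AB\psi|^2/2}.
$$

To average this weight at fixed $(\tilde a,b)$, rotate $\mathbb R^{T+1}$ so that $\psi=\sqrt b\,\mathbf e_0$. Then rotate $\mathbb R^{N+1}$ so that $B\mathbf e_0=\sqrt{\tilde a}\,\mathbf e_0$. The weight is unchanged, and $A$ and the other columns of $B$ keep their joint law.

The exponential becomes $e^{-c|A_0|^2/2}$, where $A_0$ is column $0$ of $A$. It produces a factor $\det(1+c\kappa)^{-1/2}$ and changes the covariance of $A_0$ from $\kappa$ to $\Gamma_c=\kappa(1+c\kappa)^{-1}$. So the density of $(\log\tilde a,\log b)$ is proportional to

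$$
\tilde a^{(N+1)/2}\,b^{(T+1)/2}\,e^{-(\tilde a+b)/2}\,\det(1+c\kappa)^{-1/2}\;h(\tilde a,c),\qquad c=\tilde ab. \tag{6}
$$

Here $h(\tilde a,c)$ is the mean of $\det(1+\Psi^\top\Psi)^{1/2}$ when $B\mathbf e_0=\sqrt{\tilde a}\,\mathbf e_0$ and $A_0\sim\mathcal N(0,\Gamma_c)$.

All we need to know about $h$ is that, for $\lambda\ge1$,

$$
1\le\frac{h(\lambda\tilde a,c)}{h(\tilde a,c)}\le\sqrt\lambda,
\qquad
1\le\frac{h(\tilde a,c)}{h(\tilde a,\lambda c)}\le\sqrt\lambda. \tag{7}
$$

By the Cauchy–Binet formula, $\det(1+\Psi^\top\Psi)^{1/2}$ is the Euclidean length of the vector of all minors of $\Psi$, including the empty minor $1$. The number $\sqrt{\tilde a}$ multiplies one column of $\Psi$, so each minor is proportional to it or independent of it. This gives the first pair of inequalities.

The vector $A_0$ enters $\Psi$ through a term of rank one. With everything else fixed, the vector of minors is therefore an affine function $\mu+LA_0$. Let $F(\sigma,\Gamma)$ be the mean of $|\sigma\mu+LA_0|$ for $A_0\sim\mathcal N(0,\Gamma)$. It is nondecreasing in $\Gamma$ by Jensen's inequality, and nondecreasing in $\sigma\ge0$ because it is even and convex in $\sigma$. Since $\Gamma_{\lambda c}\preceq\Gamma_c\preceq\lambda\Gamma_{\lambda c}$,

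$$
F(1,\Gamma_{\lambda c})\le F(1,\Gamma_c)\le F(\sqrt\lambda,\lambda\Gamma_{\lambda c})=\sqrt\lambda\,F(1,\Gamma_{\lambda c}).
$$

Averaging over $\mu$ and $L$ gives the second pair.

### C. Concentration

Let $X=(X_1,X_2)=(\log(\tilde a/n),\log(b/t))$. By Eqs. (6) and (7), its density is $p=e^{-U/2+\ell}$, where $\ell$ is $2$-Lipschitz and

$$
U(X)=ne^{X_1}+te^{X_2}+\sum_I\log\big(1+nt\kappa_Ie^{X_1+X_2}\big)-NX_1-TX_2 .
$$

The function $U$ is convex, and Eq. (2) says exactly that $\nabla U(0)=0$. Its Hessian at $0$ is the quadratic form

$$
n\,v_1^2+t\,v_2^2+s\,(v_1+v_2)^2\ \ge\ \tfrac13m|v|^2 .
$$

The inequality holds because two of the coefficients are at least $m$, and any two of the three squares sum to at least $|v|^2/3$. By Eq. (1), the Hessian loses at most a factor $e^2$ on the unit disk. Together with convexity outside the disk, this gives an absolute $\delta>0$ such that

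$$
U(X)-U(X/2)\ \ge\ \tfrac12\big(U(X)-U(0)\big)\ \ge\ 2\delta m\min(|X|^2,|X|).
$$

Consequently,

$$
e^{\sqrt m|X|}\,p(X)\le p(X/2)\,\exp\Big[(\sqrt m+2)|X|-\delta m\min(|X|^2,|X|)\Big].
$$

For large $m$ the bracket is bounded above by an absolute constant. Since $\int p(X/2)\,dX=4$, we conclude that

$$
\big\langle e^{\sqrt m|X|}\big\rangle=O(1). \tag{8}
$$

This controls $\log(b/t)=X_2$. Transposing $\Phi$ gives the same bound for $\log(a/n)$.

We need one variant. Write row $I$ of $A$ as $\sqrt{\kappa_I}\,\chi_I^\top$, with $\chi_I$ standard Gaussian. Let $\Psi_I$ be $\Psi$ with row $I$ set to zero, and define

$$
c_I=\chi_I^\top B\,(1+\Psi_I^\top\Psi_I)^{-1}B^\top\chi_I .
$$

This variable has the law of $c$ in the model with $\kappa_I$ replaced by $0$. In that model, keep the original $n$, $t$ and $U$, and add $\frac12\log(1+nt\kappa_Ie^{X_1+X_2})$ to $\ell$. Then $\ell$ is $3$-Lipschitz, which is enough for the proof of Eq. (8). So that bound also controls $\log(c_I/nt)$, which has the law of $X_1+X_2$.

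Each of the following ratios $Y$ therefore satisfies $\langle e^{\sqrt m|\log Y|/2}\rangle=O(1)$, the third by Cauchy–Schwarz. Using $e^r-1\le re^r$, we get

$$
\big\|\max(Y,Y^{-1})-1\big\|_8=O(m^{-1/2})
\qquad\text{for}\quad Y=\frac an,\ \ \frac bt,\ \ \frac{ab}{nt},\ \ \frac{c_I}{nt}. \tag{9}
$$

### D. Traces

Define

$$
D=\operatorname{tr}f(\Phi^\top\Phi),\qquad V=\operatorname{tr}f_1(\Phi^\top\Phi)=\operatorname{tr}G^\top G,
$$

so that $\langle g^2\rangle=\langle V\rangle$. We can compute $D$ in feature space, sample space or latent space.

Given $\Phi$, the means of $a$ and $b$ are $N+1-D$ and $T+1-D$. Hence Eq. (9) and Jensen's inequality give

$$
\|D-\rho-1\|_4=O(m^{-1/2})\,\min(n,t). \tag{10}
$$

In latent space, the Sherman–Morrison formula shows that the diagonal entries of $\Psi(1+\Psi^\top\Psi)^{-1}\Psi^\top$ are $f(\kappa_Ic_I)$. So $D$ has the law of $\sum_If(\kappa_Ic_I)$. We have

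$$
|f(rY)-f(r)|=\frac{r|Y-1|}{(1+r)(1+rY)}\le f_1(r)\big(\max(Y,Y^{-1})-1\big).
$$

Taking $r=nt\kappa_I$ and $Y=c_I/nt$, and summing with Minkowski's inequality, gives

$$
\|D-\rho\|_4=O(m^{-1/2})\,s. \tag{11}
$$

Now vary $\gamma$ with the data and weights fixed, and let a dot denote $d/d\log\gamma$. Both $\Phi^\top\Phi$ and $\kappa$ are proportional to $1/\gamma$. Thus $\dot D=-V$, and differentiating Eq. (2) gives

$$
\dot\rho=s\Big(-\frac{\dot\rho}n-\frac{\dot\rho}t-1\Big),\qquad\text{that is,}\qquad\dot\rho=-V_* .
$$

The logarithmic derivatives of $n$, $t$ and $nt/\gamma$ are then $V_*/n$, $V_*/t$ and $-V_*/s$, which all lie in $[-1,1]$. By Eq. (1), replacing $\gamma$ by $e^\varepsilon\gamma$ changes each of $n,t,s,m,V_*$ and $V$ by a factor between $e^{-\varepsilon}$ and $e^\varepsilon$.

For $0<\varepsilon\le1$, let $\Delta$ denote the value at $\gamma$ minus the value at $e^\varepsilon\gamma$. Integrating the two derivatives, we find

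$$
\Delta D=\varepsilon V e^{O(\varepsilon)},\qquad \Delta\rho=\varepsilon V_*e^{O(\varepsilon)} .
$$

Apply Eqs. (10) and (11) at both endpoints. The constant $1$ in Eq. (10) cancels in the difference, and $\min(n,t,s)\le3V_*$, so

$$
\|\Delta D-\Delta\rho\|_4=O(m^{-1/2})\,V_* .
$$

It follows that $\|V/V_*-1\|_4=O(\varepsilon+m^{-1/2}/\varepsilon)$. Choosing $\varepsilon=m^{-1/4}$ yields

$$
\|V/V_*-1\|_4=O(m^{-1/4}). \tag{12}
$$

### E. Result

Given $\Phi$ and $\zeta$, the variable $g$ is centered Gaussian with variance $|G\zeta|^2$. Given $\Phi$, this variance is a weighted sum of $\chi^2_1$ variables with total weight $V$. Hence $\|g^2\|_4=O(\|V\|_4)=O(V_*)$.

Put $Y=nt/ab$. From $1-2r\le(1+r)^{-2}\le1$ with $r=g^2/ab$, Cauchy–Schwarz and Eq. (9), we obtain

$$
\Big|(nt)^2\Big\langle\frac{g^2}{(ab+g^2)^2}\Big\rangle-\langle V\rangle\Big|
\le\|g^2\|_2\,\|Y^2-1\|_2+\frac2{nt}\|g^2\|_4^2\,\|Y\|_6^3
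=O(m^{-1/2})\,V_* .
$$

The last step uses $V_*/nt\le1/\max(n,t)\le1/m$. Substituting this estimate and Eq. (12) into Eq. (5), and recalling that $N,T\ge m$, proves the following.

> **Theorem.** There are absolute constants $K$ and $m_0$ with the following property. For all $N,T,M$, every nonzero covariance $\Lambda$ and every $\gamma>0$ with $m\ge m_0$,
> $$
> \left|\frac{\langle\hat{\mathcal L}\rangle}{\mathcal L_*}-1\right|\le K\,m^{-1/4},
> \qquad
> \mathcal L_*=\frac{C\sigma_w^2\gamma}{2\sigma_u^2}\,\frac{NT}{(nt)^2}\Big(\frac1n+\frac1t+\frac1s\Big)^{-1}. \tag{13}
> $$

In the notation of Ref. [3], Eq. (2) is the consistency relation for $\langle q\rangle$ and $\langle Q\rangle$, and

$$
\mathcal L_*=\frac{C\sigma_w^2}{2\sigma_u^2}\,\frac{NT}{\gamma\xi}\,
\frac1{\gamma\,(N\langle q\rangle+T\langle Q\rangle)+\gamma\,r_d'^{-1}} .
$$

This is Zhang's main result. Its other form in Ref. [3] has the denominator $[(n+s)(t+s)-s^2]/NT$, which arises there from ladder diagrams. It equals $\det\nabla^2U(0)/NT$.

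## IV. Discussion

### A. Range of validity

Eq. (2) gives $\rho\le nt\operatorname{tr}\kappa$, and so

$$
m\ge\min(n,t)\ge\frac{\min(N,T)}{1+\max(N,T)\operatorname{tr}\kappa}.
$$

Thus $m$ is of order $\min(N,T)$ in the 't Hooft limit, where $N,T,M$ are comparable and $NT\kappa$ is bounded. The same holds at any fixed $\gamma$ and $\sigma_u$ when $M\ge N,T$ and $\operatorname{tr}\Lambda$ is bounded, as it is for power-law data.

More generally, Ref. [3] assumes that latent traces are large. When $s$ is large, the theorem applies as soon as $n+t$ is large, and $n+t\ge|N-T|$. The only case left out is the top of the double descent peak, where $|N-T|$ is bounded and the ridge is too small to regularize it. The formula can fail there, as we show next.

### B. Ridgeless limit

Let $N<T$ and $N<\operatorname{rank}\Lambda$. As $\gamma\to0$, Eq. (2) gives $n\to0$, $t\to T-N$ and $nt\kappa\to N\Lambda/\Delta_N$, where $\operatorname{tr}[\Lambda(\Delta_N+N\Lambda)^{-1}]=1$. Also $s$ tends to some $s_0>0$. Therefore

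$$
\mathcal L_*\to\frac{C\sigma_w^2}{2M}\,\frac{\Delta_N}{1-N/T},\qquad m\to\min(T-N,\,s_0).
$$

This is the formula of Ref. [2], and the error bound survives the limit.

For $T=N+1$, the limit of $\mathcal L_*$ is finite. The student, however, tends to ordinary least squares with a Gaussian design and nonzero residual variance. Its expected loss is infinite, because an inverse Wishart matrix of dimension $N$ with $N+1$ degrees of freedom has no mean. By Fatou's lemma $\langle\hat{\mathcal L}\rangle\to\infty$. Some condition on $n+t$ is therefore necessary, however large $N$, $T$ and $M$ are.

### C. Power-law data and the optimal ridge parameter

Let $\Lambda$ have eigenvalues $\lambda_+I^{-(1+\alpha)}$, with $N\le T$ and $M\ge2N$. In this subsection, constants may depend on $\alpha$.

If $n\ge N/2$, then $m\ge N/2$. Otherwise $N/2<\rho<N$, and we write $nt\kappa_I=(I_0/I)^{1+\alpha}$. Bounding the sum in Eq. (2) by an integral gives $I_0\gtrsim N$, and keeping only its first $2N$ terms gives $I_0<2N$. The terms with $N<I\le2N$ then show that $s\gtrsim N$. In both cases,

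$$
m\gtrsim\min(N,\,n+t)\qquad\text{for every }\gamma>0 .
$$

The optimal ridge found in Ref. [3] is of order $\sigma_u^2\lambda_+N^{1-\alpha}/M$. At that scale, the second case gives $nt=I_0^{1+\alpha}/\kappa_1\asymp N^2$, so $m\gtrsim N$ even at $N=T$. At this ridge, Eq. (13) thus holds with relative error $O(N^{-1/4})$ for every $T\ge N$.

## V. Duality

The symmetry between features and samples was observed in Ref. [2], and Ref. [3] established it for planar diagrams by a counting argument. In the bordered matrix it is transposition, which exchanges features with samples and the teacher with the test point. Transposition swaps $R_{00}$ and $S_{00}$ and fixes $G_{00}$, so it leaves the error in Eq. (4) unchanged for each realization. Since Eq. (4) requires no assumption on $m$,

$$
\langle\hat{\mathcal L}\rangle(N,T)=\langle\hat{\mathcal L}\rangle(T,N)
$$

holds exactly for all $N,T,M,\Lambda$ and $\gamma>0$.

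## VI. Conclusions

The expected test loss of the Maloney–Roberts–Sully model follows from the exact identity (5) and the density (6). The density supplies the consistency relation, the concentration and the negative moments needed to take expectations, all with constants independent of the spectrum and the ridge.

The argument relies on the Gaussian weights and data and on the isotropic random teacher that define the model. It does not replace the more general results of Refs. [4, 6]. We have not tried to optimize the exponent $1/4$, which comes from the finite difference.

## Appendix: Effect of label noise

Independent noise of variance $\sigma_\epsilon^2$ in the training labels adds $\frac12C\sigma_\epsilon^2\langle|k|^2\rangle$ to the loss, where $k=(\gamma+\varphi^\top\varphi)^{-1}\varphi^\top\hat\varphi$.

Delete the teacher row from $\Phi$. Eqs. (9) and (12) still hold, because this only changes a linear term of $\ell$ and a constant offset in Eq. (10). Column $0$ of $S$ is now $S_{00}\,(1,-k)$. The rotation argument of Sec. III A therefore gives

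$$
1+\langle|k|^2\rangle=\Big\langle\frac{(S^2)_{00}}{S_{00}^2}\Big\rangle=(T-1)\Big\langle\frac{\zeta^\top S^2\zeta}{b^2}\Big\rangle .
$$

The last numerator is at most $b$ and has mean $\langle b\rangle-\langle V\rangle$. By Eqs. (9) and (12),

$$
1+\langle|k|^2\rangle=\frac Tt\Big(1-\frac{V_*}t+O(m^{-1/4})\Big).
$$

The leading term is $T(n+s)/(nt+ns+ts)$, in agreement with the appendix of Ref. [3]. It dominates the error when $t\gtrsim\min(n,s)$, which includes the 't Hooft limit and all cases with $N\le T$. Unlike Eq. (13), this estimate does not reach the ridgeless limit when $N>T$.
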